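# WHERE THE WORST CASE OF UCB1 ENDS UP: AT THE CENTRE WITH TWO OR THREE BERNOULLI ARMS, NEAR THE ORIGIN WITH FOUR OR MORE

Claude

*Autonomous unpublished manuscript*

**Abstract.** On two Bernoulli arms, the worst-case instance of a bandit policy starts at a corner of the square of means. For most policies examined so far it moves into the interior within twenty rounds. UCB1 is the exception: its worst case has been found on the boundary at every horizon tried. We ask whether it ever leaves, and where it goes. First-order asymptotics cannot decide this, since they depend only on the gaps between the means. We compute the next term for every fixed number $K$ of arms. Let $\rho$ be the real root of $(K-1)\rho^3+2\rho=1$ and put $A_K=(K-1)\sqrt{\rho^3(1-\rho)}$.

(i) For $K=2,3$ the worst-case instances converge to $(\frac12,\dots,\frac12)$, and the worst-case regret exceeds $A_K\sqrt{2T\ln T}$ by an explicit term of order $\sqrt{T/\ln T}$. In particular the edge-departure horizon of UCB1 is finite.

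(ii) For every $K\ge4$ they converge to the origin instead, and the worst-case regret is
$$A_K\sqrt{2T\ln T}+\tfrac18(K-1)\rho(9-4\rho)+o(1),$$
with an additive error that tends to zero.

(iii) The reason is that, at the worst gaps, variance in the best arm raises the regret and variance in any other arm lowers it. The Bernoulli model ties the variances together, and the net effect changes sign between three arms and four.

## 1. Introduction

**The objects.** There are $K\ge2$ arms with rewards in $[0,1]$, means $\mu_i$ and variances $\sigma_i^2$. UCB1 [1] pulls each arm once. After $t\ge K$ rounds it pulls an arm that maximises the empirical mean plus $\sqrt{2\ln t/N_i(t)}$, where $N_i(t)$ counts the pulls of arm $i$. Ties may be broken by any fixed nonanticipating rule, such as a fair coin. The regret is
$$R_T=\sum_i\big(\max_j\mu_j-\mu_i\big)\,\mathbb E N_i(T).$$
For Bernoulli arms it is a continuous function on the cube $[0,1]^K$. We write $W_T$ for its maximum and call the maximisers *worst-case instances*.

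For $K=2$, the paper [8] studies the *edge-departure horizon* $T_{\mathrm e}$ of a policy, the first horizon at which no worst-case instance lies on the boundary of the square. Its Table 1 gives certified or measured values between 7 and 18 for Thompson sampling, the Bayes-optimal policy, three greedy rules and KL-UCB. For UCB1 it records only $T_{\mathrm e}>20$.

That entry could plausibly be infinite. The bonus of UCB1 ignores the variance and is asymptotically much larger than the noise, so the policy incurs its leading-order regret even on constant rewards. Whether the worst case stays where the variance vanishes depends on whether noise helps UCB1 or hurts it.

**What is in print.** Kalvit and Zeevi [6, Theorems 1 and 4] found the limiting sampling proportions and the first-order regret on two arms, at gaps of order $\sqrt{\ln T/T}$. Han, Khamaru and Zhang [5, Theorem 3.2 and Corollary 3.5] treat $K$ Gaussian arms with a horizon-dependent bonus. They approximate the regret by that of a noiseless system, with relative error of order $\sqrt{\ln\ln T/\ln T}$, and deduce a lower bound of order $\sqrt{KT\ln T}$ on its maximum. Our Section 3 is a version of this first-order theory. The terms that locate the worst case have relative size $1/\ln T$ at the centre of the cube and $1/\sqrt{T\ln T}$ near the origin, so they lie inside that error.

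Central limit theorems for the pull counts are due to Fan and Glynn [4] at fixed gaps, and to Chen and Lu [3] for two arms at all gaps. Chen and Lu linearise the equations stating that the indices are equal. Our Section 4 takes this idea to second order, where the indices can no longer be treated as equal. Wang, Chen and Lu [12] characterise another variance-dependent correction, the bias of the sample means. We know of no earlier result giving the second term of $W_T$ or the location of the worst-case instances.

**Results.** Put $k=K-1$, let $\rho\in(0,\frac12)$ solve $k\rho^3+2\rho=1$, and define
$$A_K=k\sqrt{\rho^3(1-\rho)},\qquad \Delta_T=\Big(\frac{1-\rho}{\rho}\Big)^{3/2}\sqrt{\frac{2\ln T}{T}},$$
$$\alpha=\frac{\rho(9-4\rho)}8,\qquad \beta=\frac{4-4\rho+3\rho^2+2\rho^3}{8}.$$
Every worst-case instance has one best arm and $k$ gaps asymptotic to $\Delta_T$ (Proposition 3.2).

(i) *With two or three arms the worst case goes to the centre.* The worst-case instances converge to $(\frac12,\dots,\frac12)$, and
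$$W_T=A_K\sqrt{2T\ln T}+\frac{k(\alpha-\beta)+o(1)}{4\Delta_T},\qquad \alpha>\beta .$$
The maximum over the boundary is only $A_K\sqrt{2T\ln T}+O(1)$. So $T_{\mathrm e}(\mathrm{UCB1})<\infty$, and the worst case is on the boundary at only finitely many horizons (Theorem 6.2).

(ii) *With four or more arms it goes to the origin.* Up to the order of the arms, the worst-case instances are $(\Delta_T,0,\dots,0)+o(\Delta_T)$, and $W_T=A_K\sqrt{2T\ln T}+k\alpha+o(1)$ (Theorem 6.3).

(iii) *The mechanism.* If arm 1 is best, the variances add $\big(k\alpha\sigma_1^2-\beta\sum_{j\ge2}\sigma_j^2\big)/\Delta_T$ to the noiseless regret (Theorem 6.1). Among all reward laws on $[0,1]$, and for every $K$, the worst case is therefore asymptotically a fair coin against $k$ constant arms (Theorem 6.4).

All statements are asymptotic, with $K$ fixed. We obtain no numerical bound on $T_{\mathrm e}$. In (ii) we prove that the inferior means are $o(\Delta_T)$, not that they are exactly zero. Unlike those of [8], the proofs are not machine-checked.

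**Method.** The pull counts at time $T$ are a smooth function of the accumulated noise and of the differences between the indices. A Taylor expansion reduces the regret to martingale moments and one further quantity, the expected lead of the best arm's index over a weighted mean of all the indices. That lead is produced in a short final window, in which UCB1 follows the leader among $K$ Lévy processes. A coupling shows that the expected lead is constant or periodic in time, and a Laplace transform gives its time average.

## 2. Preliminaries

### 2.1. Tapes and scales

Number the arms so that $\mu_1$ is the largest mean; the order of the first $K$ pulls will play no role. Arm $i$ reads its rewards from an i.i.d. tape $X_{i,1},X_{i,2},\dots$. After any fixed number of rounds, the unread parts of the tapes are independent of the history and have the original law. Put $M_i(n)=\sum_{l\le n}(X_{i,l}-\mu_i)$ and $\tilde M_i(t)=M_i(N_i(t))$. The index is
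$$I_i(t)=\mu_i+\frac{\tilde M_i(t)}{N_i(t)}+\sqrt{\frac{2\ln t}{N_i(t)}}. \tag{1}$$
The $\tilde M_i$ are martingales, only one of which moves in each round, so
$$\mathbb E\tilde M_i(t)=0,\qquad \mathbb E\tilde M_i(t)\tilde M_j(t)=\delta_{ij}\,\sigma_i^2\,\mathbb EN_i(t). \tag{2}$$

The horizon $T$ runs through a sequence tending to infinity, and the instance may depend on $T$. Write
$$L=2\ln T,\quad \ell=\sqrt{L/T},\quad \theta_i^T=\frac{\mu_1-\mu_i}{\ell},\quad \sigma^2=\max_i\sigma_i^2,\quad s=1+\frac{\sigma^2}{\ell}.$$
The first-order regret has scale $\ell T=\sqrt{2T\ln T}$, and the second-order regret has scale $s=o(\ell T)$. Positive constants $c,C$ depend only on $K$, and estimates are meant for all large $T$ in the sequence.

### 2.2. The constants

Let $r=\sqrt{\rho/(1-\rho)}$, $r_1=r$ and $r_2=\dots=r_K=\rho r$. Put
$$x_i=r_i^2,\quad w_i=2r_i^3,\quad w=\sum_iw_i,\quad \omega_i=\frac{w_i}w,\quad \vartheta=r^{-3},\quad \theta^*=(0,\vartheta,\dots,\vartheta).$$
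Then $\Delta_T=\vartheta\ell$. Using $k\rho^3=1-2\rho$ one checks that
$$\sum_ix_i=1,\quad \vartheta=\frac1{r_2}-\frac1{r_1},\quad w=4\rho r,\quad \omega_1=\frac1{2(1-\rho)},\quad \omega_2=\rho^3\omega_1=\frac{x_2}2. \tag{3}$$
A bar denotes the weighted mean of a vector: $\bar b=\sum_i\omega_ib_i$.

**Lemma 2.1.** *If $K\le3$ then $\alpha>\beta$. If $K\ge4$ then $\alpha<\beta$ and $k(\alpha+\beta)>K/2$.*

*Proof.* Expanding gives
$$8(\alpha-\beta)=(1-\rho)(2\rho^2+9\rho-4),\qquad 8k(\alpha+\beta)-4K=k\rho(5-\rho+2\rho^2)-4 .$$
The root $\rho$ decreases with $K$. It exceeds $0.41$ at $K=3$ and is below $0.405$ at $K=4$. The increasing function $2\rho^2+9\rho-4$ is positive at $0.41$ and negative at $0.405$. Finally, for $\rho<0.405$ we have $k\rho=(1-2\rho)/\rho^2>1$ and $5-\rho+2\rho^2>4$. □

### 2.3. The good event

Let $M$ be a martingale started at 0, with increments bounded by 1 and conditional variances at most $\sigma^2$. The Burkholder–Rosenthal inequality [2, Theorem 21.1] gives
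$$\mathbb E\max_{l\le n}|M(l)|^6\le C(n\sigma^2+n^3\sigma^6). \tag{4}$$
UCB1 does not use the horizon, so we may run it until time $2T$. Put
$$\zeta=\max_i\max_{1\le n\le2T}\frac{|M_i(n)|}{\sqrt{Ln}},\qquad \eta=L^{-1/7},\qquad \mathcal G=\{\zeta\le\eta\}.$$

**Lemma 2.2.** *$\mathbb P(\mathcal G)\to1$ and $\ell T\,\mathbb E[1+\zeta^2;\mathcal G^c]=o(s)$.*

*Proof.* Apply (4) to each of the $O(L)$ dyadic ranges of $n$. This gives $\mathbb E\zeta^6\le C\sigma^2L^{-2}$, so
$$\mathbb E[1+\zeta^2;\mathcal G^c]\le2\eta^{-6}\,\mathbb E\zeta^6\le C\eta\,\sigma^2/L .$$
It remains to note that $\ell T\sigma^2/L=\sigma^2/\ell\le s$. □

## 3. The first order fixes the gaps but not the location

Let $\theta\in[0,\infty]^K$ with $\theta_1=0$. For $u>0$ put $y_i(u)=(\theta_i+\lambda(u))^{-2}$, where $\lambda(u)>0$ is determined by $\sum_iy_i(u)=u$. This is the noiseless allocation of [5, 6]. Its scaled regret is
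$$\Phi(\theta)=\sum_{i:\,\theta_i<\infty}\theta_i\,y_i(1).$$

**Lemma 3.1.** *If $\theta^T\to\theta$, then $N_i(\lfloor uT\rfloor)/T\to y_i(u)$, uniformly on $\mathcal G$ and in $0<u\le2$.*

*Proof.* By monotonicity in $u$ it suffices to treat a fixed $u$. Suppose that, along a subsequence of outcomes in $\mathcal G$, the proportions tend to $y'\ne y(u)$. Then $y_i'>y_i(u)$ and $y_j'<y_j(u)$ for some $i,j$; in particular $\theta_j<\infty$.

Let round $t+1$ be the last pull of arm $i$ up to time $uT$. Then $t$ is of order $T$, so by (1), for every arm $l$,
$$(I_l(t)-\mu_1)/\ell=-\theta_l^T+(1+o(1))\,(N_l(t)/T)^{-1/2}.$$
For $l=i$ this tends to $-\theta_i+(y_i')^{-1/2}<\lambda(u)$. For $l=j$ its lower limit is at least $-\theta_j+(y_j')^{-1/2}>\lambda(u)$. This contradicts the choice of arm $i$ in round $t+1$. □

**Proposition 3.2.** *If $\theta^T\to\theta$, then $R_T/(\ell T)\to\Phi(\theta)$. Moreover $\Phi(\theta)\le A_K$, with equality exactly when $\theta=\theta^*$.*

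*Proof.* The arms with $\theta_i<\infty$ are covered by Lemmas 2.2 and 3.1. For the others we use the bound
$$\mathbb EN_i(T)\le\frac{8\ln T}{(\mu_1-\mu_i)^2}+1+\frac{\pi^2}3$$
from the proof of [1, Theorem 1]. Such an arm contributes at most $4\ell T/\theta_i^T+5=o(\ell T)$ to the regret.

With $y=y(1)$ we have $\lambda(1)=y_1^{-1/2}$, and hence $\Phi(\theta)=\sum_iy_i^{1/2}-y_1^{-1/2}$. This is a strictly concave function of $y$ on the simplex. At $y=x$ all its partial derivatives equal $1/(2r_2)$, because $1+r^{-2}=1/\rho$. So $x$ is the unique maximiser. By (3) it corresponds to $\theta^*$, and the value there is $k\vartheta x_2=A_K$. □

Call a sequence of instances *critical* if $\theta^T\to\theta^*$. By compactness of $[0,\infty]^K$, every sequence with $R_T\ge(A_K-o(1))\ell T$ is critical. In particular every sequence of worst-case instances is critical.

## 4. The second order is a curvature term plus an index imbalance

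Throughout Sections 4 and 5 the sequence is critical. By Lemma 3.1, on $\mathcal G$ we have $N_i(t)\ge cT$ for $t\ge T/4$, and every arm is pulled between rounds $T/3$ and $T/2$. Define the *imbalances*
$$Y_i(t)=T\big(I_i(t)-\bar I(t)\big).$$

**Lemma 4.1.** *On $\mathcal G$, for $T/4\le u\le t\le2T$,*
$$T\big(I_i(t)-I_i(u)\big)=\frac{\tilde M_i(t)-\tilde M_i(u)}{N_i(t)/T}-\frac{\ell\,\big(N_i(t)-N_i(u)\big)}{2(n/T)^{3/2}}+O\big(\eta\ell(t-u)\big)$$
*for some real $n\in[N_i(u),N_i(t)]$.*

*Proof.* In (1), changing the denominator of $\tilde M_i(u)$ from $N_i(u)$ to $N_i(t)$ contributes $O(\eta\ell(t-u))$, because $|\tilde M_i(u)|\le\eta\sqrt{2LT}$. Changing $\ln u$ to $\ln t$ contributes $O(\ell(t-u)/L)$. The mean value theorem for $n^{-1/2}$, together with $2\ln u=L+O(1)$, gives the second term up to an error of the same size. □

**Lemma 4.2.** *$\mathbb E[Y_i(t)^2;\mathcal G]\le Cs^2$ for $T/2\le t\le2T$.*

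*Proof.* Work on $\mathcal G$. Let arm $j$ have the lowest index at time $t$, and let round $u+1$ be its latest pull. Then $u\ge T/4$, $N_j(t)-N_j(u)=1$ and $I_j(u)=\max_iI_i(u)$. By Lemma 4.1,
$$\begin{aligned}\max_i|Y_i(t)|&\le T\sum_i\big(I_i(t)-I_j(t)\big)\\&\le T\sum_i\big(I_i(t)-I_i(u)\big)-KT\big(I_j(t)-I_j(u)\big)\\&\le C+C\sum_i|\tilde M_i(t)-\tilde M_i(u)|-c\,\ell(t-u).\end{aligned}$$
The last step uses that the increments of the $N_i$ add up to $t-u$, and that $\eta\to0$. So it suffices to show $\mathbb EV^2\le Cs^2$ for
$$V=\max_{0\le h\le t}\big(|\tilde M_i(t)-\tilde M_i(t-h)|-c\,\ell h\big),$$
with a smaller $c$.

Let $V_n$ be the maximum of $|\tilde M_i(t)-\tilde M_i(t-h)|$ over $h\le\min(t,2^ns/\ell)$. By (4), $\mathbb EV_n^6\le C8^ns^6$. If $V$ is attained at some $h\in(2^{n-1}s/\ell,\,2^ns/\ell]$, then $V\le V_n$ and $V_n\ge c\,2^{n-1}s$. Hence
$$\mathbb EV^2\le\mathbb EV_0^2+\sum_{n\ge1}\frac{\mathbb EV_n^6}{(c\,2^{n-1}s)^4}\le Cs^2. \qquad\square$$

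**Proposition 4.3.** *For every critical sequence,*
$$R_T=\ell T\,\Phi(\theta^T)+\frac{k\rho(5-4\rho)\sigma_1^2-(4-4\rho+3\rho^2-2\rho^3)\sum_{j\ge2}\sigma_j^2}{8\Delta_T}+2\,\mathbb E[Y_1(T);\mathcal G]+o(s).$$

*Proof.* Put
$$y_i=\frac{N_i(T)}T,\qquad z_i=\frac{\tilde M_i(T)-y_iY_i(T)}{\ell T},\qquad \lambda=\frac{\bar I(T)-\mu_1}{\ell}.$$
By (1), the following equations hold exactly:
$$y_i^{-1/2}+z_i/y_i=\theta_i^T+\lambda,\qquad \sum_iy_i=1. \tag{5}$$
By Lemma 3.1, $(y,\lambda,z)\to(x,1/r,0)$ uniformly on $\mathcal G$. At the limit point the Jacobian in $(y,\lambda)$ is invertible, since $-dy_i/w_i=d\lambda$ and $\sum_i dy_i=0$ force $dy=0$ and $d\lambda=0$. So on $\mathcal G$ we have $\sum_i\theta_i^Ty_i=\Psi(\theta^T,z)$, where $\Psi$ is smooth near $(\theta^*,0)$ and $\Psi(\theta,0)=\Phi(\theta)$. With subscripts for derivatives in $z$,
$$\Psi(\theta^T,z)=\Phi(\theta^T)+\sum_i\Psi_i(\theta^T,0)\,z_i+\tfrac12\sum_{i,j}\Psi_{ij}(\theta^*,0)\,z_iz_j+o(|z|^2).$$

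Multiply by $\ell T$ and integrate over $\mathcal G$. Since $|\tilde M_i(T)|\le\ell T\zeta$, Lemma 2.2 shows that $\mathcal G^c$ contributes $o(s)$ to each of $R_T$, the constant term, $\mathbb E\tilde M_i(T)$ and $\mathbb E\tilde M_i(T)\tilde M_j(T)/(\ell T)$. So (2) applies up to $o(s)$. By Lemma 4.2, the quadratic terms involving $Y$ contribute $O\big((s\sigma\sqrt T+s^2)/(\ell T)\big)=o(s)$. Also $\ell T\,\mathbb E[|z|^2;\mathcal G]=O(s)$, which disposes of the remainder. Evaluating the derivatives at $(\theta^*,0)$, we obtain
$$R_T=\ell T\,\Phi(\theta^T)-\sum_ix_i\Psi_i\,\mathbb E[Y_i(T);\mathcal G]+\sum_i\frac{\vartheta x_i\Psi_{ii}}2\cdot\frac{\sigma_i^2}{\Delta_T}+o(s). \tag{6}$$

It remains to compute the derivatives. Differentiating (5) once or twice in $z_i$ gives a linear system
$$-\xi_j/w_j+b_j=\text{a constant independent of }j,\qquad \sum_j\xi_j=0,$$
for the corresponding derivative $\xi$ of $y$. Its solution is $\xi_j=w_j(b_j-\bar b)$. Since $\vartheta w_1=2$, the corresponding derivative of $\Psi$ is
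$$\sum_j\theta_j^*\xi_j=-\vartheta\xi_1=2(\bar b-b_1)=x_2\sum_{j\ge2}(b_j-b_1).$$

For the first derivative, $b_j=\delta_{ij}/x_i$. Hence $y_j'=w_j(\delta_{ij}-\omega_i)/x_i$ and $x_i\Psi_i=2(\omega_i-\delta_{i1})$. As $\bar Y=0$, the linear term of (6) equals $2\,\mathbb E[Y_1(T);\mathcal G]$.

For the second derivative,
$$b_j=\tfrac34r_j^{-5}(y_j')^2-\frac{2\delta_{ij}y_i'}{x_i^2}=\frac{3r_j(\delta_{ij}-\omega_i)^2-4\delta_{ij}r_i(1-\omega_i)}{x_i^2}.$$
For $i=1$, using $1-\omega_1=(1-2\rho)\omega_1$, this gives
$$\frac{\vartheta x_1\Psi_{11}}2=\frac{k\rho(1-\rho)}2\Big[3\rho\omega_1^2-3(1-\omega_1)^2+4(1-\omega_1)\Big]=\frac{k\rho(5-4\rho)}8 .$$
For $i\ge2$, using $2k\omega_2(1-\rho)=1-2\rho$, it gives
$$\frac{\vartheta x_i\Psi_{ii}}2=\frac{1-\rho}{2\rho}\Big[3\rho(1-2\omega_2+k\omega_2^2)-4\rho(1-\omega_2)-3k\omega_2^2\Big]=-\frac{4-4\rho+3\rho^2-2\rho^3}8 . \qquad\square$$

## 5. The imbalance is read off a Lévy bandit

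We distinguish three types of critical sequence.

- **(D)** Diffusive: $s\to\infty$.
- **(S)** Rare successes: the arms are Bernoulli and $\mu_i/\ell\to f_i<\infty$ for every $i$.
- **(F)** Rare failures: the arms are Bernoulli and $(1-\mu_i)/\ell\to f_i<\infty$ for every $i$.

Because the gaps are $O(\ell)$, every critical Bernoulli sequence has a subsequence of one of these types.

**Proposition 5.1.** *The difference*
$$2\,\mathbb E[Y_1(T);\mathcal G]-\frac{k\rho\,\sigma_1^2-\rho^3\sum_{j\ge2}\sigma_j^2}{2\Delta_T}$$
*is $o(s)$ in types* (D) *and* (S), *and at most $K/2+o(1)$ in type* (F).

The proof occupies the rest of this section. It suffices to prove the claim along a subsequence of any given subsequence, so we extract freely. In types (S) and (F) the scale $s$ is bounded, and we replace it by 1. We may assume that the limits $v_i=\lim\sigma_i^2/(\ell sx_i^2)$ exist.

### 5.1. The local limit

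For $a\in\mathbb R$ put
$$t_a=T+\lfloor as/\ell\rfloor,\qquad \gamma^T(a)=\mathbf 1_{\mathcal G}\,Y(t_a)/s,\qquad g^T(a)=\mathbb E\gamma^T(a).$$
Since $t_a/T\to1$, Lemma 4.2 gives $\limsup_T\mathbb E|\gamma^T(a)|^2\le C$, with $C$ independent of $a$.

Fix a starting point $a$. For $n,b\ge0$ define the rescaled unread tapes and pull counts
$$Z_i^T(n)=\frac{M_i\big(N_i(t_a)+\lfloor ns/\ell\rfloor\big)-M_i\big(N_i(t_a)\big)}{sx_i}-\frac n{w_i},\qquad m_i^T(b)=\frac\ell s\big(N_i(t_{a+b})-N_i(t_a)\big).$$
By Lemmas 3.1 and 4.1, uniformly for bounded $b$,
$$\frac Ts\big(I_i(t_{a+b})-\bar I(t_a)\big)=\gamma_i^T(a)+Z_i^T(m_i^T(b))+o_{\mathbb P}(1). \tag{7}$$
Subtracting the weighted mean over $i$ gives
$$\gamma_i^T(a+b)=\gamma_i^T(a)+Z_i^T(m_i^T(b))-\sum_j\omega_jZ_j^T(m_j^T(b))+o_{\mathbb P}(1). \tag{8}$$
The explicit terms of (8) are bounded in $L^2$, so we may take expectations. By (2),
$$g_i^T(a+b)-g_i^T(a)=\frac bw-\frac{\mathbb Em_i^T(b)}{w_i}+o(1). \tag{9}$$
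A diagonal argument over rational $a$ now gives a subsequence along which $g^T$ converges pointwise on $\mathbb R$ to a bounded Lipschitz function $g$, with $\bar g=0$. We need $g_1(0)$.

By the functional central limit theorem, or the Poisson limit theorem, the $Z_i^T$ converge to independent Lévy processes
$$Z_i(n)=-\frac n{w_i}+\begin{cases}\sqrt{v_i}\,B_i(n)&\text{in type (D)},\\ (\Pi_i(n)-f_in)/x_i&\text{in type (S)},\\ (f_in-\Pi_i(n))/x_i&\text{in type (F)}.\end{cases}$$
Here $B_i$ is a Brownian motion and $\Pi_i$ is a Poisson process of rate $f_i$. In each case $Z_i(1)$ has mean $-1/w_i$ and variance $v_i$. In type (D) some $v_i$ is positive. In type (F) we have $f_j=f_1+\vartheta$ for $j\ge2$, and so
$$x_jZ_j(n)=\kappa n-\Pi_j(n),\qquad \kappa=f_2-\frac1{2r_2}\ \ge\ \frac{2(1-2\rho)}{w}>0. \tag{10}$$

Along a further subsequence, which may depend on $a$, the triple $(\gamma^T(a),Z^T,m^T)$ converges in law to some $(\gamma,Z,m)$. The vector $\gamma$ is independent of $Z$, with $\bar\gamma=0$, $\mathbb E\gamma=g(a)$ and $\mathbb E|\gamma|^2\le C$. The $m_i$ are continuous and nondecreasing, with $\sum_im_i(b)=b$.

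Put $U_i=\gamma_i+Z_i$ and $\underline U_i(n)=\inf_{n'\le n}U_i(n')$. Call a vector $(n_1,\dots,n_K)\ge0$ with sum $b$ an *allocation at time $b$* if
$$\underline U_i(n)\ge\underline U_j(n_j)\qquad\text{for all }i,j\text{ and all }0\le n<n_i. \tag{11}$$
This description of an index rule by running minima comes from the theory of continuous-time bandits of Mandelbaum [11] and Kaspi and Mandelbaum [7].

**Lemma 5.2.** *Almost surely $m(b)$ is an allocation at time $b$ for every $b$. For each $b$, the vector $\gamma^T(a+b)$ converges in law to $\Gamma(b)$, where*
$$\Gamma_i(b)=U_i(m_i(b))-\sum_j\omega_jU_j(m_j(b)).$$
*In particular $\mathbb E\Gamma(b)=g(a+b)$ and $\mathbb E|\Gamma(b)|^2\le C$.*

*Proof.* By Skorokhod representation we may assume almost sure convergence, including that of the error in (7). Put $U_i^T=\gamma_i^T(a)+Z_i^T$. Arm $i$ is pulled only when its index is at least that of arm $j$. So if $n<m_i(b)$ and $n'>m_j(b)$, then (7) gives
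$$\inf_{[0,n]}U_i^T\ge\inf_{[0,n']}U_j^T-o(1).$$
Pass to the limit at continuity points $n,n'$, and let $n'\downarrow m_j(b)$. Right-continuity and monotonicity give (11).

For the second claim, by (8) it suffices to show that $Z_i^T(m_i^T(b))\to Z_i(m_i(b))$ in probability. By Fubini's theorem, for almost every $\delta>0$ the point $m_i(b)+\delta$ is almost surely a continuity point of $Z_i$. For such $\delta$,
$$Z_i^T(m_i^T(b)+\delta)\to Z_i(m_i(b)+\delta).$$
The tape beyond $m_i^T(b)$ is unread, so the left side differs from $Z_i^T(m_i^T(b))$ by $O(\sqrt\delta)$ in $L^2$, uniformly in $T$. Now let $\delta\downarrow0$. □

### 5.2. The mean imbalance is constant or periodic

**Lemma 5.3.** *In types* (D) *and* (S) *the function $g$ is constant. In type* (F) *it has period $1/\kappa$.*

*Proof. Step 1: uniqueness.* Call $y$ a *flat level* of arm $i$ if $\underline U_i=y$ on an interval of positive length. Each arm has countably many flat levels.

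Given $\gamma$, a fixed $y<\gamma_i$ is almost surely not a flat level of arm $i$, except possibly for $i=1$ in type (F). In types (D) and (S) there are no downward jumps, and the process passes below $y$ immediately on reaching it. In type (F) with $i\ge2$, by (10), such a level is a value taken just after a jump, and these values have continuous laws. By independence, almost surely no two arms share a flat level below $\min_i\gamma_i$.

Let $(n_i)$ and $(n_i')$ be different allocations at the same time, say $n_i'<n_i$ and $n_j<n_j'$. For $n\in[n_i',n_i)$ and $n'\in[n_j,n_j')$, condition (11) gives
$$\underline U_i(n_i')\ge\underline U_i(n)\ge\underline U_j(n_j)\ge\underline U_j(n')\ge\underline U_i(n_i').$$
So $\underline U_j(n_j)$ is a shared flat level. Therefore an allocation whose running minima are all below $\min_i\gamma_i$ is the only allocation at its time.

*Step 2: coupling.* Let $h>0$ be arbitrary in types (D) and (S), and let $h=1/\kappa$ in type (F). There are shifts $h_i\ge0$ with sum $h$, a real $d$, a copy $Z'$ of $Z$ and an almost surely finite $n_0$ such that
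$$Z_i'(n+h_i)=Z_i(n)+d\qquad\text{for all }i\text{ and all }n\ge n_0. \tag{12}$$
This is the classical coupling of recurrent walks [9]. If $h_i=0$, take $Z_i'=Z_i$. Otherwise run $Z_i'(\cdot+h_i)$ and $Z_i$ independently until their difference equals $d$, and give them the same increments afterwards. The following choices ensure that the difference reaches $d$.

- In type (D), put the whole shift on an arm with $v_i>0$ and take $d=0$. The difference is a driftless Brownian motion.
- In type (S), choose the $h_i$ so that $h_i(f_i/x_i+1/w_i)$ is the same for all $i$, and call this value $-d$. We need $\Pi_i'(n+h_i)-\Pi_i(n)$ to reach 0. It is a symmetric simple random walk, or identically 0 if $f_i=0$.
- In type (F), put the whole shift on arm 2 and take $d=0$. By (10) we need the walk $\Pi_2'(n+h)-\Pi_2(n)$ to reach 1, and it does.

*Step 3: conclusion.* Take this coupling independent of $\gamma$. Complete $(\gamma,Z)$ and $(\gamma,Z')$ to two copies $(\gamma,Z,m)$ and $(\gamma,Z',m')$ of the limit triple.

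Suppose that $|\gamma|\le B$. Choose a level $y_0<-B$, depending only on $B$ and the coupling, that lies below every $U_i$ on $[0,n_0]$ and below every $U_i'-d$ on $[0,n_0+h_i]$. By (12),
$$\underline U_i(n)=\underline U_i'(n+h_i)-d\quad\text{whenever either side is below }y_0. \tag{13}$$
Every $Z_i$ and $Z_i'$ drifts to $-\infty$, and some coordinate of an allocation at time $b$ is at least $b/K$. So by (11) there is a finite $b_0$, depending only on $B$ and the coupling, such that for $b\ge b_0$ all the numbers $\underline U_i(m_i(b))$ and $\underline U_i'(m_i'(b+h))-d$ are below $y_0$.

By (13), the vector $(m_i'(b+h)-h_i)_i$ is then an allocation for $U$ at time $b$. By Step 1 it equals $m(b)$. Hence $\Gamma'(b+h)=\Gamma(b)$, by (12). Lemma 5.2 and the Cauchy–Schwarz inequality give
$$|g(a+b+h)-g(a+b)|\le C\big(B^{-2}+\mathbb P(b_0>b)\big)^{1/2}.$$
The right side does not depend on $a$. Keep $a+b$ fixed, and let $b\to\infty$ and then $B\to\infty$. This shows that $h$ is a period of $g$. □

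### 5.3. Its time average

Let $\langle g_i\rangle$ be the mean of $g_i$ over a period. Put $\chi_i=v_iw_i^2/(2w)$. Let $J_i=0$ in types (D) and (S), and $J_i=1/x_i$ in type (F), so that $J_i$ bounds the downward jumps of $Z_i$.

**Lemma 5.4.** *For every $i$,*
$$\langle g_i\rangle\le\chi_i-\bar\chi+\tfrac12\sum_{j\ne i}\omega_jJ_j.$$

*Proof.* Take the starting point $a=0$. For $\varepsilon>0$ put $\Lambda_i=\varepsilon\,\mathbb E\int_0^\infty e^{-\varepsilon b}\,dm_i(b)$. By (9),
$$\int_0^\infty\varepsilon e^{-\varepsilon b}g_i(b)\,db=\mathbb E\gamma_i+\frac1{\varepsilon w}-\frac{\Lambda_i}{\varepsilon w_i}. \tag{14}$$
The left side tends to $\langle g_i\rangle$ as $\varepsilon\to0$. We bound $\Lambda_i$ from below by a product over the arms, in the manner of Whittle's formula for discounted bandits [13].

For real $y$ define the passage time and the overshoot
$$H_j(y)=\inf\{n\ge0:Z_j(n)<-y\},\qquad O_j(y)=-y-Z_j(H_j(y))\ge0 .$$
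Let $\phi_j>0$ solve $\mathbb Ee^{-\phi_jZ_j(1)}=e^\varepsilon$, and put $\phi=\sum_j\phi_j$. The cumulant expansion $\varepsilon=\phi_j/w_j+v_j\phi_j^2/2+O(\phi_j^3)$ gives
$$\phi_j=\varepsilon w_j\big(1-\varepsilon w\chi_j+O(\varepsilon^2)\big). \tag{15}$$
Tilt each $Z_j$ by the martingale $e^{-\phi_jZ_j(n)-\varepsilon n}$, and write $\mathbb E^\varepsilon$ for the tilted expectation. The tilted process still drifts to $-\infty$ and has the same jump sizes, so
$$\mathbb Ee^{-\varepsilon H_j(y)}=e^{-\phi_jy}\,\mathbb E^\varepsilon e^{-\phi_jO_j(y)}. \tag{16}$$

If $m_i(b)\le n$, then (11) gives $m_j(b)\le H_j(\gamma_j-\underline U_i(n))$ for $j\ne i$. So $m_i$ passes the value $n$ no later than time $n+\sum_{j\ne i}H_j(\gamma_j-\underline U_i(n))$. Changing variables from $b$ to $n$,
$$\Lambda_i\ge\mathbb E\prod_{j\ne i}e^{-\varepsilon H_j(D+\gamma_j-\gamma_i)},$$
where $-D$ is the infimum of $Z_i$ up to an independent exponential time of rate $\varepsilon$.

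By (16), $\mathbb P(D>y)=\mathbb Ee^{-\varepsilon H_i(y)}\le e^{-\phi_iy}$ for $y\ge0$. The product is nonincreasing in $D$, so we may replace $D$ by an independent exponential variable of rate $\phi_i$. Applying (16) to each factor, and then $e^{-u}\ge1-u$, we get
$$\Lambda_i\ge\frac{\phi_i}\phi\Big(1-\sum_{j\ne i}\phi_j\,\mathbb E^\varepsilon\big[\gamma_j-\gamma_i+O_j(E+\gamma_j-\gamma_i)\big]\Big), \tag{17}$$
where $E$ is an independent exponential variable of rate $\phi$.

We bound the overshoot by Lorden's sawtooth argument [10]. For $y<0$ we have $O_j(y)=|y|$. On $y\ge0$ the graph of $O_j$ consists of one triangle of area $\delta^2/2$ for each jump of the running minimum, where $\delta\le J_j$ is the size of the jump. Hence, for real $u$,
$$\int_0^yO_j(y'+u)\,dy'\le\frac{u^2}2+\frac{J_j}2\big(y+|u|+J_j\big).$$
For every nonnegative function $f$ we have $\mathbb Ef(E)=\phi\,\mathbb E\int_0^Ef$. Since $\mathbb E|\gamma|^2\le C$, it follows that
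$$\mathbb E^\varepsilon O_j(E+\gamma_j-\gamma_i)\le J_j/2+O(\varepsilon).$$
Insert this and (15) into (17), and use $\bar\gamma=0$:
$$\Lambda_i\ge\omega_i\Big(1-\varepsilon w\Big[\chi_i-\bar\chi-\mathbb E\gamma_i+\tfrac12\sum_{j\ne i}\omega_jJ_j\Big]\Big)-O(\varepsilon^2).$$
Substituting in (14) and letting $\varepsilon\to0$ proves the lemma. □

*Proof of Proposition 5.1.* In types (D) and (S), Lemmas 5.3 and 5.4 give $g_i(0)\le\chi_i-\bar\chi$ for every $i$. Both sides have weighted mean zero, so equality holds for every $i$.

In type (F), (3) gives $\frac12\sum_{j\ge2}\omega_jJ_j=k/4$. By (3), (9) and (10), for $b\ge0$,
$$g_1(b)-g_1(0)\ge b\Big(\frac1w-\frac1{w_1}\Big)=-\frac{(1-2\rho)b}w\ge-\frac{\kappa b}2 .$$
Averaging over the period $[0,1/\kappa]$ gives $g_1(0)\le\langle g_1\rangle+\frac14\le\chi_1-\bar\chi+K/4$.

Finally, $s\chi_i=2\vartheta x_i\sigma_i^2/(w\Delta_T)+o(s)$, and (3) gives $2\vartheta x_1x_2/w=\rho/2$. Therefore
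$$2s(\chi_1-\bar\chi)=sx_2\sum_{j\ge2}(\chi_1-\chi_j)=\frac{k\rho\,\sigma_1^2-\rho^3\sum_{j\ge2}\sigma_j^2}{2\Delta_T}+o(s).$$
Since $\mathbb E[Y_1(T);\mathcal G]=s\,g_1(0)+o(s)$, the proposition follows. □

## 6. The worst case goes to the centre exactly when $K\le3$

**Theorem 6.1.** *For a critical sequence, define $\mathcal E_T$ by*
$$R_T=\sqrt{2T\ln T}\;\Phi(\theta^T)+\frac{k\alpha\,\sigma_1^2-\beta\sum_{j\ge2}\sigma_j^2}{\Delta_T}+\mathcal E_T .$$

(a) *In type* (D), *$\mathcal E_T=o(\sigma^2/\Delta_T)$.*

(b) *In type* (S), *$\mathcal E_T=o(1)$.*

(c) *In type* (F), *$\mathcal E_T\le K/2+o(1)$.*

(d) *For every critical sequence, $\mathcal E_T=O(s)$ and $\mathcal E_T=o(1/\Delta_T)$.*

*Proof.* Parts (a)–(c) follow by adding Propositions 4.3 and 5.1. The first claim of (d) follows from Proposition 4.3 and Lemma 4.2. For the second, every subsequence has a further subsequence on which $s$ is bounded or tends to infinity. The first claim covers the former case, and (a) covers the latter. □

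**Theorem 6.2.** *Let $K\in\{2,3\}$. The worst-case Bernoulli instances converge to $(\frac12,\dots,\frac12)$, and*
$$W_T=A_K\sqrt{2T\ln T}+\frac{k(\alpha-\beta)+o(1)}{4\Delta_T}.$$
*The maximum of $R_T$ over the boundary of the cube is $A_K\sqrt{2T\ln T}+O(1)$. In particular, for all large $T$ no boundary instance is a worst case, and $T_{\mathrm e}(\mathrm{UCB1})$ is finite.*

*Proof.* The instance $(\frac12+\Delta_T,\frac12,\dots,\frac12)$ has $\theta^T=\theta^*$. Theorem 6.1(d) applied to it gives the lower bound on $W_T$.

A sequence of worst-case instances is critical. Along any subsequence on which $\mu_1\to p$, all the variances tend to $p(1-p)$. Since $\Phi\le A_K$, Theorem 6.1(d) gives
$$W_T\le A_K\sqrt{2T\ln T}+\frac{k(\alpha-\beta)\,p(1-p)+o(1)}{\Delta_T}.$$
By Lemma 2.1 we have $\alpha>\beta$. Comparison with the lower bound forces $p=\frac12$ and proves the expansion.

On the boundary, the instance $(\Delta_T,0,\dots,0)$ has regret $A_K\sqrt{2T\ln T}+O(1)$ by Theorem 6.1(b). So the maximisers over the boundary form a critical sequence. Each has a mean in $\{0,1\}$, whence $\sigma^2=O(\ell)$ and $s=O(1)$. Theorem 6.1(d) now gives the matching upper bound. □

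**Theorem 6.3.** *Let $K\ge4$. Then*
$$W_T=A_K\sqrt{2T\ln T}+\frac{(K-1)\,\rho\,(9-4\rho)}8+o(1).$$
*Up to the order of the arms, every worst-case Bernoulli instance is $(\Delta_T,0,\dots,0)+o(\Delta_T)$.*

*Proof.* Put $Q_T=W_T-A_K\sqrt{2T\ln T}$. Theorem 6.1(b) at $(\Delta_T,0,\dots,0)$ gives $\liminf Q_T\ge k\alpha$.

Take any subsequence of worst-case instances, and pass to a further subsequence of one of the three types. We use $\Phi\le A_K$ and Lemma 2.1.

In type (D), the variances differ from one another by $O(\ell)=o(\sigma^2)$. So
$$Q_T\le\big(k(\alpha-\beta)+o(1)\big)\sigma^2/\Delta_T\to-\infty,$$
which is impossible.

In type (F), put $u=f_1/\vartheta\ge0$. Then $\sigma_1^2/\Delta_T\to u$ and $\sigma_j^2/\Delta_T\to u+1$ for $j\ge2$. So
$$\limsup Q_T\le k(\alpha-\beta)u-k\beta+K/2<k\alpha,$$
which is also impossible.

In type (S), put $u=f_2/\vartheta\ge0$. Then $\sigma_1^2/\Delta_T\to u+1$ and $\sigma_j^2/\Delta_T\to u$ for $j\ge2$. So
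$$\limsup Q_T\le k\alpha+k(\alpha-\beta)u.$$
Since $\alpha<\beta$, this forces $u=0$ and $Q_T\to k\alpha$. The subsequence was arbitrary, so both claims follow. □

**Theorem 6.4.** *For every $K\ge2$, the supremum of $R_T$ over all reward laws on $[0,1]$ is*
$$A_K\sqrt{2T\ln T}+\frac{k\alpha+o(1)}{4\Delta_T}.$$
*Every sequence of instances that comes within $o(1/\Delta_T)$ of it is critical, and has $\sigma_1^2\to\frac14$ and $\sigma_j^2\to0$ for $j\ge2$.*

*Proof.* By Theorem 6.1(d), a fair coin against $k$ arms with constant reward $\frac12-\Delta_T$ attains the stated value. Any sequence within $o(1/\Delta_T)$ of the supremum is critical, by Proposition 3.2. Both claims then follow from Theorem 6.1(d), because $\Phi\le A_K$, $\sigma_1^2\le\frac14$ and $\alpha,\beta>0$. □

## 7. The table, and remarks outside the proofs

| $K$ | $\rho$ | $A_K$ | $\vartheta$ | $k\alpha$ | $k(\alpha-\beta)$ | limit of the worst case |
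|---|---|---|---|---|---|---|
| 2 | 0.4534 | 0.2257 | 1.324 | 0.407 | $+0.0336$ | centre |
| 3 | 0.4239 | 0.4189 | 1.585 | 0.774 | $+0.0251$ | centre |
| 4 | 0.4023 | 0.5919 | 1.811 | 1.115 | $-0.0124$ | origin |
| 5 | 0.3855 | 0.7504 | 2.013 | 1.437 | $-0.0718$ | origin |

Table 1. The constants of Theorems 6.2–6.4, rounded. The worst gap is asymptotic to $\vartheta\sqrt{2\ln T/T}$.

The next two remarks are heuristic, and no proof uses them.

*Remark 7.1 (why small horizons do not show the departure).* For two arms the coefficients $\alpha\approx0.407$ and $\beta\approx0.374$ nearly cancel. Relative to the noiseless regret, the centre gains about $0.0084/\Delta_T$, while the edge instance $(\Delta_T,0)$ gains about $0.407$. The first exceeds the second only when $T$ is around $10^5$. This is consistent with the observation in [8, Remark 6.2] that the worst case stays on the boundary for $T\le20$. It is not a bound on $T_{\mathrm e}$ in either direction.

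*Remark 7.2 (a check on the coefficients).* Replace each tape by a Brownian motion. Scaling and Wald's identities suggest that the noise acts like an independent random factor $c_i$ on the squared bonus of arm $i$, with mean about $1-\sigma_i^2/L$ and variance about $4\sigma_i^2/L$. Expand the noiseless regret to second order in the $c_i$. This reproduces the coefficients $k\alpha$ and $-\beta$, without splitting them into a curvature term and an imbalance.

## 8. Questions

(1) *The value of $T_{\mathrm e}$.* Section 5 relies on compactness. Can the argument be made quantitative enough to determine $T_{\mathrm e}(\mathrm{UCB1})$ by a finite computation? Does the worst case ever return to the boundary after first leaving it?

(2) *Exactly dead arms.* For $K\ge4$ and large $T$, do the inferior arms of a worst-case instance have mean exactly zero? This would need the derivative of the regret at the boundary, and not only its value.

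(3) *Growing $K$.* The constant $A_K$ is asymptotic to $\sqrt K$. How fast may $K$ grow with $T$ before Theorem 6.3 fails?

## References

[1] P. Auer, N. Cesa-Bianchi and P. Fischer, *Finite-time analysis of the multiarmed bandit problem*, Machine Learning **47** (2002), 235–256.

[2] D. L. Burkholder, *Distribution function inequalities for martingales*, Annals of Probability **1** (1973), 19–42.

[3] Y. Chen and J. Lu, *A characterization of sample adaptivity in UCB data*, arXiv:2503.04855 (2025).

[4] L. Fan and P. W. Glynn, *The typical behavior of bandit algorithms*, arXiv:2210.05660 (2022).

[5] Q. Han, K. Khamaru and C.-H. Zhang, *UCB algorithms for multi-armed bandits: precise regret and adaptive inference*, arXiv:2412.06126 (2024).

[6] A. Kalvit and A. Zeevi, *A closer look at the worst-case behavior of multi-armed bandit algorithms*, Advances in Neural Information Processing Systems **34** (2021), 8807–8819; arXiv:2106.02126.

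[7] H. Kaspi and A. Mandelbaum, *Lévy bandits: multi-armed bandits driven by Lévy processes*, Annals of Applied Probability **5** (1995), 541–565.

[8] Korea Superintelligence Labs, *Where the worst case leaves the corner: the Bayes-optimal and regularised greedy policies on two Bernoulli arms at small horizons*, manuscript.

[9] T. Lindvall, *Lectures on the Coupling Method*, Wiley, New York, 1992.

[10] G. Lorden, *On excess over the boundary*, Annals of Mathematical Statistics **41** (1970), 520–527.

[11] A. Mandelbaum, *Continuous multi-armed bandits and multiparameter processes*, Annals of Probability **15** (1987), 1527–1556.

[12] L. Wang, Y. Chen and J. Lu, *Sharp characterization of bias in post-bandit inference*, arXiv:2608.01069 (2026).

[13] P. Whittle, *Multi-armed bandits and the Gittins index*, Journal of the Royal Statistical Society, Series B **42** (1980), 143–149.
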